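# The Exact Price of Linear Weights in Crowdsourcing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted voting is a standard way to combine crowdsourced labels. Li, Yu and Zhou optimized an error bound over all hyperplane rules and obtained the weight $2w-1$ for a worker of accuracy $w$. In this paper, we determine how far their rule can be improved. Under the one-coin Dawid–Skene model with balanced classes, its mean error rate exceeds that of the oracle maximum a posteriori (MAP) rule by at most $1/16$, for any number of workers and any accuracies. The constant is sharp, and the extremal crowd is essentially unique. This proves a 2013 conjecture of Berend and Kontorovich. With a suitable shift, the bound holds for every class prevalence. We also show that any hyperplane rule whose weights match the log-odds within a factor $\rho$ loses at most $\kappa\ln\rho$, where $\kappa=0.2238\ldots$ is optimal. Examples show that the bound $1/16$ fails for asymmetric workers and for one-step weighted majority voting.

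## 1. Introduction

A crowdsourcing system collects several unreliable labels for each item and must output one. Workers differ in quality, so their votes should not count equally. In the model of Dawid and Skene [6], the best rule is known once the accuracies are given. For symmetric workers it assigns the weight $\ln\frac{w}{1-w}$ to accuracy $w$ [11]. These weights are unbounded, and they are sensitive to estimation error when $w$ is near one.

Li, Yu and Zhou [10] arrived at a bounded alternative. They bounded the error rate of an arbitrary hyperplane rule and found that the weights $2w-1$ optimize their bound. Since these weights are proportional to the first Taylor term of the log-odds, they argued that this *oracle bound-optimal rule* is close to the MAP rule. The same weights underlie their one-step weighted majority voting (WMV) and its iterative version [9].

How much is lost by using them? The Taylor expansion does not say. It breaks down for accurate workers, and its small errors could accumulate over a large crowd. Berend and Kontorovich [3, Section 6] maximized the loss numerically and conjectured that its supremum over all crowds is $1/16$; see also [4]. We know of no earlier proof.

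Later work has concentrated on the optimal error itself. Gao, Lu and Zhou [7] found its exact exponent, and Kontorovich and Avital [8] gave sharp finite-sample estimates. Bai et al. [1] bounded the loss caused by unbiased uncertainty about the accuracies. Subtracting such estimates from the upper bound of [10] cannot give the conjectured constant. On the extremal crowd the MAP error is zero, while that upper bound is $e^{-9/7}\approx0.28$.

Our main contributions are a proof of the conjecture with its equality case, and a bound on the loss of a general hyperplane rule that does not depend on the number of workers. The three-worker example giving $1/16$ is not new: it underlies the conjecture. Two devices in our proofs are also borrowed. Stopping a signed sum near a threshold comes from work on Tomaszewski's problem [2, 5]. Viewing a symmetric channel as a mixture of binary symmetric channels is standard in coding theory [12].

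## 2. Problem setting and formulation

We use the notation of [10]. There are $M$ workers and $N$ independent items. Item $j$ has true label $y_j\in\{\pm1\}$, with $P(y_j=1)=\pi$. Worker $i$ is assigned to item $j$ with probability $q_{ij}$, independently of all labels. The reported label is $Z_{ij}\in\{\pm1\}$, and $Z_{ij}=0$ if there is no assignment. Given the true labels and the assignments, the reports are independent.

**Dawid–Skene model.** Worker $i$ is correct with probability $p_i^+$ on positive items and $p_i^-$ on negative items.

**One-coin model.** Here $p_i^+=p_i^-=w_i$. We call $\mu_i=2w_i-1$ the *margin* of worker $i$, and we put $\mu_0=2\pi-1$.

A *hyperplane rule* predicts
$$\hat y_j=\operatorname{sign}\Big(\sum_{i=1}^M v_iZ_{ij}+a\Big).$$
At a tie it outputs one of the two labels, chosen in any way that depends only on the observations and independent randomness.

The *linear rule* has $v_i=\mu_i$ and $a=\mu_0$. For $\pi=1/2$ it is the oracle bound-optimal rule of [10]. The *oracle MAP rule* knows the parameters and chooses the more probable label, so it minimizes the mean error rate. We study the *excess error rate*
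$$\Delta=\frac1N\sum_{j=1}^N\Big[P(\hat y_j\ne y_j)-P(\hat y_j^{\rm MAP}\ne y_j)\Big].$$

Section 3 states our bounds on $\Delta$. Section 4 treats estimated weights and asymmetric workers, and Section 5 gives exact values for some crowds. The proofs are in Supplement A.

## 3. Excess error rate bounds

### 3.1. The sharp bound for the linear rule

**Theorem 3.1.** *Consider the linear rule under the one-coin model.*

1. *For all $M$, $N$, $(q_{ij})$, $\pi\in[0,1]$ and $w\in[0,1]^M$, and for every way of breaking ties,*
$$\Delta\le\frac1{16}.$$
2. *Suppose all labels are observed. Some way of breaking ties gives $\Delta=1/16$ if and only if the nonzero numbers among $|\mu_0|,\dots,|\mu_M|$ are exactly $1,\frac12,\frac12$.*

**Remark.** Sharpness does not depend on ties. Take $\pi=1/2$ and $w=(1,\frac34+\epsilon,\frac34+\epsilon)$, with all labels observed. The MAP rule follows the perfect worker. The linear rule errs exactly when both other workers err, so $\Delta=(\frac14-\epsilon)^2$.

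### 3.2. A bound for general hyperplane rules

The next theorem is an ingredient of Theorem 3.1, but it applies to arbitrary weights. Define
$$\kappa=\max_{x>0}\frac{x}{2\cosh^2x}=0.2238\ldots$$

**Theorem 3.2.** *Under the one-coin model, suppose a hyperplane rule satisfies*
$$\ln\frac{\pi}{1-\pi}=c\rho_0a,\qquad \ln\frac{w_i}{1-w_i}=c\rho_iv_i\quad(1\le i\le M)$$
*for some $c>0$ and $\rho_0,\dots,\rho_M\in[1,\rho]$. Then $\Delta\le\kappa\ln\rho$. No smaller constant can replace $\kappa$.*

**Remark.** Relative errors in the weights therefore do not accumulate across workers. If every coefficient is within 10% of its MAP value, then $\Delta\le\kappa\ln(11/9)<0.045$, whatever the size of the crowd.

Since $\operatorname{artanh}(x)/x$ increases from $1$ on $(0,1)$, we obtain the following.

**Corollary 3.3.** *If $|\mu_i|\le t$ for $0\le i\le M$, where $0<t<1$, then the linear rule has*
$$\Delta\le\kappa\ln\frac{\operatorname{artanh}t}{t}.$$

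## 4. Data-driven rules and asymmetric workers

### 4.1. Estimated weights

Theorem 3.1 also applies when accuracies are learned from test items with known labels, however few.

**Corollary 4.1.** *Let $w_1,\dots,w_M$ be drawn independently from known priors, and let $\hat w_i$ be the posterior mean of $w_i$ after a fixed number of test items. On a new item, use the weights $2\hat w_i-1$ and the shift $2\pi-1$. The error probability is within $1/16$ of that of the best rule based on the test results and that item's labels.*

One-step WMV [10] estimates $w_i$ differently, by the frequency with which worker $i$ agrees with the majority vote. It does not inherit the guarantee.

**Proposition 4.2.** *Let $\pi=1/2$ and $w=(1,1-\delta,1-\delta)$ with $0<\delta<1/2$, and let all labels be observed. As $N\to\infty$, the excess error rate of one-step WMV tends to $\delta^2$, which can be arbitrarily close to $1/4$.*

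### 4.2. The general Dawid–Skene model

With all labels observed, the bound $e^{-t_1^2/2}$ of [10] is governed by
$$t_1=\frac1{\|v\|_2}\min\Big\{\sum_iv_i(2p_i^+-1)+a,\ \sum_iv_i(2p_i^--1)-a\Big\}.$$
Equalizing the two terms and applying Cauchy–Schwarz shows that $t_1$ is maximized by
$$v_i=p_i^++p_i^--1,\qquad a=\sum_iv_i(p_i^--p_i^+).\tag{4.1}$$
It is suggested in [10] that closeness to the MAP rule extends to this model. There is no uniform guarantee of that kind.

**Proposition 4.3.** *There is a sequence of crowds with $\pi=1/2$ along which the MAP error tends to $0$, while the error of rule (4.1) tends to $1/2$.*

## 5. Examples

Let $\pi=1/2$, observe all labels, and break ties unfavorably. The table gives $\Delta$ for the linear rule when one perfect worker is joined by $k$ identical workers. The first three entries are binomial tails, and the last follows from the central limit theorem.

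| $k$ | Accuracy | $\Delta$ |
|---|---|---|
| $2$ | $3/4$ | $1/16=0.0625$ |
| $4$ | $3/4$ | $13/256\approx0.0508$ |
| $5$ | $2/3$ | $11/243\approx0.0453$ |
| $k\to\infty$ | $(1+k^{-1/2})/2$ | $\Phi(-2)\approx0.0228$ |

A loss also occurs without a perfect worker: the margins $(t,t/2,t/2)$ give $\Delta=t^3/16$.

## 6. Conclusion

Under the one-coin model, no aggregation method can lower the mean error rate of the linear rule by more than $1/16$, and three workers attain this gap. This gives an exact form to the approximation claim of [10]. The guarantee extends to weights obtained as posterior means from test items. It does not extend to one-step WMV or to asymmetric workers.

## Supplement A. Proofs

### A.1. Reduction to panels

Put $g(x)=1/(1+e^{2x})$, $\bar g=1-g$ and $\theta=\operatorname{artanh}$. The function $g$ is decreasing and log-concave on $\mathbb R$, and convex on $[0,\infty)$. It satisfies $(\ln g)'=-2\bar g$.

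For $x\ge0$ and $c\ge1$,
$$xg(x)<0.14,\qquad x^2g(x)<0.121,\qquad g(x)-g(cx)\le\kappa\ln c.\tag{A.1}$$
Indeed, $x^kg(x)$ is maximal where $2x\bar g(x)=k$, and its value there is $x^{k-1}(x-k/2)$. This root is below $0.64$ for $k=1$, and lies in $(1,1.109)$ for $k=2$. The last inequality follows by integrating $-g'(x)=1/(2\cosh^2x)\le\kappa/x$.

The maximum defining $\kappa$ occurs where $2x_0\tanh x_0=1$. Since $x_0<0.7718$, we have $\kappa=x_0/2-1/(8x_0)<0.224$.

A *voter* $(v,L)$ has a weight $v\ge0$, a *strength* $L\in[0,\infty]$, and a random sign $X$ with $P(X=-1)=g(L)$. It is *wrong* if $X=-1$, and it is *calibrated* if $L=v$. A *worker* of margin $\mu\in[0,1]$ is the voter $(\mu,\theta(\mu))$. A worker is wrong with probability $(1-\mu)/2$, and its strength is at least its weight.

A *panel* is a finite list of independent voters. Its *score* is $S=\sum v_iX_i$. Writing $P(x)$ for the law of its signs, we define its *regret* by
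$$R=\sum_{x:\ v\cdot x\le0}\big(P(x)-P(-x)\big)_+ .$$
Voters $(0,0)$ do not affect $R$ and may be deleted. By a monotone coupling, lowering strengths can only increase lower-tail probabilities of $S$.

To relate $R$ to $\Delta$, fix an item and condition on the workers assigned to it. Set $X_0=y_j$, $v_0=a$, and $X_i=y_jZ_{ij}$ for each assigned worker. These signs are independent, with means $\mu_i$.

The observed labels determine $X$ up to a global sign, so predicting $y_j$ means choosing one member of a pair $\{x,-x\}$. The MAP rule chooses the more probable member. The hyperplane rule can reject $x$ only if $v\cdot x\le0$. Hence its conditional excess error is at most $R$, with equality for the worst way of breaking ties.

In both theorems, $v_i$ and $\mu_i$ have the same sign. Replacing $(v_i,X_i)$ by $(-v_i,-X_i)$ where necessary gives a panel. It therefore suffices to bound $R$.

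**Lemma A.1.** *Let $S'$ be the score of a panel without its first voter.*

*(a) Lowering. Replace $L_1$ by a finite $L'\in[0,L_1]$, and call the new regret $R'$. With $s=g(L_1)/g(L')$,*
$$R\le(1-s)P(S'\le-v_1)+sR'.$$

*(b) Merging. Suppose $v_1\ge v_2$ and $\infty>L_1\ge L_2$. Let $R_\pm$ be the regret after these two voters are replaced by $(v_1\pm v_2,L_1\pm L_2)$. Then*
$$R=\alpha R_++(1-\alpha)R_-,\qquad\alpha=\tfrac12(1+\tanh L_1\tanh L_2).$$

*(c) If all voters are calibrated, then given $|S|=B$, the score is distributed as that of one calibrated voter of weight $B$. Consequently, if $L_i\ge v_i$ for all $i$, then $P(S\le-u)\le g(u)$ for $u>0$.*

*(d) If $0<v_i\le L_i<\infty$ for all $i$, then $R\le g(v_1)$.*

*Proof.* (a) Generate $X_1$ by setting it to $+1$ with probability $1-s$, and otherwise drawing it with strength $L'$. For fixed weights, $R$ is convex in the law $P$. When $X_1=1$ surely, the regret is $P(S'\le-v_1)$.

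(b) The event $X_1=X_2$ has probability $\alpha$. It and its complement are invariant under $x\mapsto-x$, so the sum defining $R$ splits between them. Given $X_2=\pm X_1$, the sign $X_1$ has strength $L_1\pm L_2$, and the pair contributes $(v_1\pm v_2)X_1$.

(c) For calibrated voters, $P(x)\propto e^{v\cdot x}$. Thus $P(S=-B)=e^{-2B}P(S=B)$. For the second statement, first lower every $L_i$ to $v_i$.

(d) Take $\epsilon>0$ so small that $v'=v-\epsilon L$ has positive entries. Every $x$ contributing to $R$ satisfies $v\cdot x\le0<L\cdot x$. Hence $R\le P(v'\cdot X<0)$.

Lower each $L_i$ to $v'_i$, and condition on the absolute $v'$-score $B$ of all voters but the first. By (c), the conditional probability that $v'\cdot X<0$ is $g(\max\{v_1',B\})$ if $B\ne v_1'$, and $g(v_1')^2$ otherwise. So $R\le g(v_1')$. Let $\epsilon\to0$. ∎

### A.2. Proof of Theorem 3.2

Rescaling the weights does not change $R$. We must therefore prove
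$$v_i\le L_i\le\rho v_i\ \text{ for all } i\quad\Longrightarrow\quad R\le\kappa\ln\rho.\tag{A.2}$$
Delete the voters $(0,0)$ and induct on the number of voters. With at most one voter, $R=0$.

Otherwise, order the ratios $\rho_i=L_i/v_i$ so that $\rho_1\ge\rho_2\ge\cdots$. Lower $L_1$ to $\rho_2v_1$. The first two voters now have the same ratio, so they can be merged. Both resulting panels have fewer voters and ratios in $[1,\rho_2]$. Hence $R'\le r:=\kappa\ln\rho_2$.

Put $s=g(\rho_1v_1)/g(\rho_2v_1)$. Lemma A.1(a), (c) and two applications of (A.1) give
$$
\begin{aligned}
R&\le r+(1-s)\big(g(v_1)-r\big)\\
&\le r+(1-s)\,g(\rho_2v_1)\\
&=r+g(\rho_2v_1)-g(\rho_1v_1)\le\kappa\ln\rho_1 .
\end{aligned}
$$

For sharpness, the voters $(x_0,\rho x_0)$ and $(x_0,x_0)$ have $R=g(x_0)-g(\rho x_0)$. Thus $R/\ln\rho\to\kappa$ as $\rho\downarrow1$. ∎

### A.3. The probability of outvoting the best worker

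We need a sharp tail bound for the term $P(S'\le-v_1)$ in Lemma A.1(a). A stopping argument will reduce any crowd to four voters, so we treat those first.

**Lemma A.2.** *Let $\frac34\le t\le1$. Let $Y$ be the score of three calibrated voters with weights $u_1\ge u_2\ge u_3\ge0$. Suppose $u_1<t\le\Sigma$, where $\Sigma=u_1+u_2+u_3$. Then for every $B\ge0$,*
$$H:=g(B)\,P(Y\le B-t)<0.061/t^2.$$

*Proof.* List the possible sets of wrong voters in nondecreasing order of $Y$:
$$123,\quad12,\quad13,\quad(1\text{ and }23),\quad2,\quad3,\quad\varnothing.$$
Here $1$ precedes $23$ exactly when $u_1\ge u_2+u_3$. The event $Y\le B-t$ is an initial segment of this list, which we may assume is nonempty. If $D$ is its last set, then $B\ge t+Y(D)$.

*(i) $D=123$ or $12$.* Then $H\le g(u_1)g(u_2)g(u_3)$ or $H=g(u_1)g(u_2)g(B)$, respectively. In each case the three arguments sum to at least $t$. By log-concavity, $H\le g(1/4)^3<0.054$.

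*(ii) $D=13$.* Voter 1 is wrong, and so is at least one other. Also $u_1+B\ge t$. Thus
$$H\le\tfrac34g(u_1)g(B)\le\tfrac34g(t/2)^2.$$
By (A.1), $t^2H<3(0.14)^2<0.059$.

*(iii) $D=1$, in fourth position.* Put $h=t-u_1>0$. Then $B\ge h+u_2+u_3\ge2h$, so
$$1/H\ge(1+e^{2t-2h})(1+e^{4h})=1+e^{4h}+2e^{2t}\cosh2h\ge2/g(t).$$
By (A.1), $t^2H<0.0605$.

*(iv) $D=23$, in fourth position.* Put $h=u_2+u_3-u_1\in(0,u_3]$. The event is that at least two voters are wrong. Its probability is
$$g(u_1)-\frac{\sinh(u_2+u_3-u_1)}{4\cosh u_1\cosh u_2\cosh u_3}.\tag{A.3}$$
This identity holds for any ordering of the weights: start from the event that voter 1 is wrong, remove the set $1$, and add the set $23$.

Move $u_2$ and $u_3$ apart, keeping their sum fixed, until $u_2=\Sigma/2$. This increases (A.3). At the endpoint, the same identity with indices 1 and 2 exchanged gives the value $g(\Sigma/2)$. Since $\Sigma\ge\max\{t,3h\}$ and $B\ge t-h$,
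$$H\le g\big(\tfrac12\max\{t,3h\}\big)\,g(t-h).$$
The right side increases in $h$ for $h\le t/3$. For $h>t/3$, its logarithmic derivative is at most $2-3\bar g(3/8)$, which is negative because $e^{3/4}>2$. Thus $H\le g(t/2)g(2t/3)$, and again $t^2H<3(0.14)^2$.

*(v) $D$ is in fifth position.* Then $Y(D)\ge0$, so $B\ge t$. The complementary event has probability $\bar g(u_1)(1-g(u_2)g(u_3))$. If $u_1\ge3/8$, this is at least $\frac23\cdot\frac34=\frac12$. Otherwise $u_1\ge1/4$ and $u_2+u_3\ge3/8$, so it is at least
$$\bar g(1/4)\big(1-g(3/16)^2\big)>0.51.$$
Hence $H\le g(t)/2$, as in (iii).

*(vi) $D=2$.* The event is that voter 1 or voter 2 is wrong. Put $h=u_1-u_2+u_3\ge0$. Then $B\ge t+h$ and $u_1\ge u_2\ge(t-h)/2$. With $\gamma=\bar g((t-h)/2)$, we get
$$H\le(1-\gamma^2)\,g(t+h).$$
The logarithmic derivative of this bound in $h$ is $2\gamma^2/(1+\gamma)-2\bar g(t+h)\le0$. Therefore
$$t^2H\le\big(1-\bar g(t/2)^2\big)\cdot t^2g(t).$$
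On $[\frac34,1]$, the first factor decreases and the second increases. For $t\le0.85$, the product is below $0.539\cdot0.112<0.061$. For $t\ge0.85$, it is below $0.510\cdot0.1193<0.061$.

*(vii) $D=3$ or $\varnothing$.* In the first case, $B\ge t+u_1\ge4t/3$ and the event has probability at most $7/8$. So $t^2H<\frac78\cdot\frac9{16}\cdot0.121<0.06$. In the second case, $B\ge2t$ and $t^2H<0.121/4$. ∎

**Lemma A.3.** *Let $\frac34\le t\le1$. Any panel of workers whose margins are all less than $t$ satisfies*
$$P(S\le-t)\le\frac1{16t^2}.$$
*For $t=1$, equality requires that the nonzero margins be exactly $\frac12,\frac12$.*

*Proof.* Let $b_1\ge b_2$ be the two largest margins, adding zero margins if necessary.

*Case 1: $b_1+b_2\ge t$.* Lower all other workers to calibrated voters, and condition on their absolute score $B$. By Lemma A.1(c), they act as one calibrated voter of weight $B$.

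Suppose $B\le b_1+b_2-t$. Unless both leading workers are wrong,
$$S\ge b_2-b_1-B\ge t-2b_1>-t.$$
The conditional probability of $S\le-t$ is therefore at most
$$\frac{(1-b_1)(1-b_2)}4\le\frac{(2-t)^2}{16}\le\frac1{16t^2}.\tag{A.4}$$

If $B>b_1+b_2-t$, then $S\le-t$ forces the voter of weight $B$ to be wrong. Lower the two leading workers to calibrated voters as well. Lemma A.2 with weights $(b_1,b_2,0)$ bounds the conditional probability by $0.061/t^2$.

*Case 2: $b_1+b_2<t$.* Lower all workers to calibrated voters. Set the leading two aside, and let $S_k$ be the partial scores of the others in a fixed order. Let $\tau$ be the first $k$ with $|S_k|\ge t-b_1-b_2$. If there is no such $k$, then $S>-t$.

Otherwise, put $A=|S_\tau|$, and let $B$ be the absolute score of the voters after $\tau$. Every step has size at most $b_2$, so
$$t-b_1-b_2\le A<t-b_1.$$
The triple $(\tau,A,B)$ is unchanged by reversing all signs up to $\tau$, all signs after $\tau$, or either leading sign. The joint law is proportional to $e^{S}$. Given $(\tau,A,B)$, the score is therefore distributed as that of four independent calibrated voters with weights $b_1,b_2,A,B$.

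Sort $b_1,b_2,A$ as $u_1\ge u_2\ge u_3$, with sum $\Sigma$. Then $u_1+u_2<t\le\Sigma$.

- If $B>\Sigma-t$, then $S\le-t$ forces the fourth voter to be wrong, and Lemma A.2 applies.
- If $B\le\Sigma-t$, then $S\le-t$ forces the first three to be wrong. Otherwise we would have $S\ge2u_3-\Sigma-B\ge t-2(u_1+u_2)>-t$. The conditional probability is thus at most $g(1/4)^3<0.054$.

This proves the inequality. Every conditional bound except (A.4) is strictly below $1/(16t^2)$. Equality at $t=1$ therefore requires Case 1 with $b_1=b_2=\frac12$ and $B=0$ almost surely. The latter forces all other margins to vanish. ∎

### A.4. Proof of Theorem 3.1

We show by induction on the number of workers that every panel of workers has $R\le1/16$, with equality only for the nonzero margins $1,\frac12,\frac12$. Delete zero margins. With at most one worker, $R=0$.

Otherwise, let $t\ge m$ be the two largest margins, belonging to workers 1 and 2. Put $F=P(S'\le-t)$, where $S'$ omits worker 1.

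**Case A: $t\le3/4$.** All ratios $\theta(\mu_i)/\mu_i$ lie between $1$ and $\frac23\ln7<1.3$. By (A.2),
$$R\le0.224\ln1.3<0.059.$$

**Case B: $t>3/4$ and $m\le0.65$.** We have $\theta(0.65)/0.65<1.2<\theta(t)/t$. Lower the strength of worker 1 to $1.2t$. By (A.2), $R'\le0.224\ln1.2<0.041$. Lemmas A.1(a) and A.3 give
$$R\le\frac{1-s}{16t^2}+0.041s,\qquad s=\frac{1-t}2\,(1+e^{2.4t}).$$
Rearranging,
$$16t^2\Big(R-\frac1{16}\Big)\le(1-t)\Big[1+t-\tfrac12(1+e^{2.4t})(1-0.656t^2)\Big].$$

For $t\le1$, we have $1+e^{2.4t}\ge1.09e^{2.4t}$. The function $1.09e^{2.4t}(1-0.656t^2)$ is log-concave on $[\frac34,1]$ and exceeds $4.1$ at both endpoints. So the bracket is negative, and $R<1/16$ when $t<1$.

When $t=1$, we have $R=F\le1/16$. By Lemma A.3, equality requires the other margins to be exactly $\frac12,\frac12$.

**Case C: $t>3/4$ and $m>0.65$.** Put $d=t-m$. We first show that, if $d>0$ or $t=1$,
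$$F<\frac1{16}+\frac{1-t}{15}.\tag{A.5}$$
Lower workers $3,4,\dots$ to calibrated voters and condition on their absolute score $B$, so that they act as one voter. For $d>0$, there are three possibilities.

- If $B<d$, then $S'\le-t$ is impossible.
- If $d\le B<t+m$, it requires both that voter and worker 2 to be wrong.
- If $B\ge t+m$, it requires that voter to be wrong.

Hence
$$F\le\max\Big\{\frac{1-m}2\,g(t-m),\ g(t+m)\Big\}.$$
This also holds for $t=m=1$, where Lemma A.1(c) gives $F\le g(2)$.

The second entry of the maximum is at most $g(1.4)<0.0574$. The first decreases in $m$ for $m\ge1/2$, since its logarithmic derivative is $2\bar g(t-m)-1/(1-m)$. It is therefore at most $f(t)=0.175\,g(t-0.65)$. The function $f$ is convex on $[\frac34,1]$, with
$$f(3/4)<0.0788<\tfrac1{16}+\tfrac1{60},\qquad f(1)<0.0581<\tfrac1{16}.$$
This proves (A.5). If $t=1$, it gives $R=F<1/16$.

Now let $t<1$. Lower the strength of worker 1 to $L'=\theta(m)+\theta(d)$. This is allowed because
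$$\beta:=\tanh L'=\frac{t}{1+md}\le t.$$
Then merge the first two voters. The parameters in Lemma A.1(a), (b) satisfy
$$s=\frac{1-t}{1-\beta}>0,\qquad\frac{1-s}s=\frac{tmd}{(1-t)(1+md)},\qquad\alpha=\frac{1+md+mt}{2(1+md)}.$$

When the two disagree, they become $(d,\theta(d))$, which is again a worker. The induction hypothesis gives $R_-\le1/16$.

When they agree, they become a voter of weight $t+m$ and strength $2\theta(m)+\theta(d)\ge t+m$. Lemma A.1(d) gives $R_+\le g(t+m)$.

Combine these bounds with (A.5). If $d=0$, then $s=1$ and (A.5) is not needed. We obtain
$$
\begin{aligned}
R-\frac1{16}&\le(1-s)\frac{1-t}{15}+s\alpha\Big(g(t+m)-\frac1{16}\Big)\\
&=s\alpha\Big[\frac2{15}\cdot\frac{tmd}{1+md+mt}+g(t+m)-\frac1{16}\Big].
\end{aligned}
$$
Since $t/2<0.65<m\le t$,
$$md\le0.65(t-0.65),\qquad md+mt=m(2t-m)\ge0.65(2t-0.65)\ge0.5525.$$
The bracket is therefore at most
$$0.056\,t(t-0.65)+g(t+0.65)-\tfrac1{16}.$$
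This function is convex on $[\frac34,1]$. At $t=3/4$ it is below $0.0042+0.0574-0.0625<0$. At $t=1$ it is below $0.0196+0.0356-0.0625<0$. Thus $R<1/16$, and the induction is complete.

Averaging over assignments and items proves part 1. For part 2, it remains to note that the margins $1,\frac12,\frac12$ give $R=(1/4)^2$. ∎

### A.5. Proofs for Section 4

*Proof of Corollary 4.1.* Given the test results, the accuracies remain independent. The labels of the new item therefore follow the one-coin model with accuracies $\hat w_i$. Apply Theorem 3.1 conditionally. ∎

*Proof of Proposition 4.2.* Worker 1 disagrees with the majority with probability $\delta^2$. Each other worker does so with probability $\delta(1-\delta)$. By the law of large numbers, the estimated weights converge to
$$1-2\delta^2,\qquad1-2\delta(1-\delta),\qquad1-2\delta(1-\delta).$$
All three lie in $(\frac12,1)$, so any two outweigh the third. With probability tending to one, one-step WMV thus equals majority voting on every item. Majority voting has error $\delta^2$, and the MAP error is zero. ∎

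*Proof of Proposition 4.3.* Take one worker with $p^+=p^-=(1+1/k)/2$, and $k^4$ further workers with $p^+=k^{-3}$ and $p^-=1$. Let $K$ count the positive votes among the latter. Predicting $+1$ exactly when $K>0$ has error at most $e^{-k}/2$, so the MAP error tends to zero.

The score of rule (4.1) is
$$k^{-1}Z_{1j}+k^{-3}(2K-k).$$
Under either true label, $E|2K-k|\le3k$. By Markov's inequality, the rule follows worker 1 with probability at least $1-3/k$. That worker's error tends to $1/2$, and hence so does the rule's. ∎
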